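\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{remx}{Remark}[section]
\newenvironment{rem}[1]{\begin{remx}[#1]}{\hfill$\diamond$\end{remx}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zn}{\hat{\mathcal{Z}}_n}
\newcommand{\Qn}{\hat{\mathcal{Q}}_n}

\title{A Short Proof of the Deterministic Inequalities\\ for Smooth $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{K18} bases a finite sample theory of smooth $M$-estimators on one
inversion theorem, which locates the root of an estimating equation and bounds
its distance from a given point on both sides. The proof there combines the
Banach fixed point theorem with Taylor expansions. In this note we prove the
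theorem, with the same hypotheses and constants, by minimizing the residual and
evaluating one mean value inequality at three pairs of points. No fixed point
theorem or iteration is used, and the linear expansion of the root, originally
a second theorem, appears along the way. We also show that the application to
convex losses in that paper is false in the Euclidean norm, and prove it with
unchanged constants in the Hessian norm.
\end{abstract}

\section{Introduction}
An estimator that minimizes a smooth objective function over $\R^q$ solves an
equation $f(\theta)=0$, where $f$ is the gradient of the objective. If the
Jacobian $\nabla f$ stays close to a matrix $A$ near a target $\theta_0$, one
expects a root $\theta^\star$ with
\begin{equation}\label{eq:approx}
\theta^\star-\theta_0\approx -A^{-1}f(\theta_0).
\end{equation}
Theorem 2.1 of \citet{K18} shows that this root exists, that it is locally
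unique, and that the two sides of \eqref{eq:approx} have comparable lengths.
Theorem 2.2 there bounds their difference. No probability is involved, so these
results apply under any dependence between the observations. The rest of that
paper is derived from Theorem 2.1, which we therefore regard as its main
theorem. Our purpose is to prove it, together with Theorem 2.2, as simply as
possible.

\subsection{The Existing Proofs}
The proof in \citet{K18} follows \citet{YJ98}. It shows that
$\theta\mapsto\theta-A^{-1}f(\theta)$ is a contraction of a ball into itself
and quotes Banach's theorem. A Taylor expansion and a matrix inversion then
give the two-sided bound, and another expansion gives Theorem 2.2. These two
expansions use the mean value theorem as an equality for vector-valued
functions, which is not valid in general, although the steps can be repaired.
The related existence results of \citet[Section 6]{JS18} and
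\citet[Theorem 2.3.32]{GN26} also rest on Banach's theorem. A particularly
short proof of that theorem is due to \citet{P07}; it still constructs the
iterates, shows that they are Cauchy, and passes to the limit.

A second classical route minimizes the squared residual and differentiates at
the minimizer \citep[Theorem 2-11]{S65}. The minimizer must then be kept off
the boundary, and the usual comparison that achieves this loses a factor of two
in the admissible size of $f(\theta_0)$.

\subsection{What can be Removed?}
We also minimize the residual, but we test the minimizer against one full
Newton-type step. The boundary then needs no separate treatment and no constant
is lost. Moreover, the inequality showing that this step stays in the ball is
already the error bound for \eqref{eq:approx}. Thus the iteration, its
convergence proof, both later Taylor expansions and the matrix inversion are
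all removed. We use only the one-variable mean value theorem and the fact that
a continuous function on a closed ball of $\R^q$ attains its minimum.

The ingredients are classical. In particular, minimizing the displacement of a
map and applying the map once more is the textbook proof of the compact case of
the theorem of \citet{E62}. This is the closest earlier argument, and the idea
is not ours. What we offer is its arrangement into a single proof of all the
conclusions. The result is simpler than the proofs of these theorems that we
know, but it is an economy in an already elementary argument and not a new
existence principle.

\subsection{Organization}
Section~\ref{sec:basic} states the two theorems. Section~\ref{sec:convex}
treats convex losses, and Section~\ref{sec:conclude} concludes. The proofs are
in Appendices~\ref{app:basic} and~\ref{app:convex}; the whole proof of the main
theorem is Appendix~\ref{app:main}.

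\section{The Basic Result}\label{sec:basic}
Write $B(\theta_0,r)$ for the closed Euclidean ball with center $\theta_0$ and
radius $r$, and $\norm{\cdot}_{op}$ for the Euclidean operator norm. In this
section $f$ takes values in $\R^q$ and is differentiable on an open subset of
$\R^q$ containing the ball under consideration. Its Jacobian need not be
continuous. The first result is Theorem 2.1 of \citet{K18}, with
\eqref{eq:expansion} as an additional conclusion.

\begin{thm}\label{thm:main}
Let $A$ be an invertible matrix, $r\ge0$ and $0\le\varepsilon<1$. Suppose that
\begin{equation}\label{eq:jacobian}
\norm{I-A^{-1}\nabla f(\theta)}_{op}\le\varepsilon
\quad\text{for every }\theta\in B(\theta_0,r),
\end{equation}
and that
\begin{equation}\label{eq:small}
\eta:=\norm{A^{-1}f(\theta_0)}_2\le(1-\varepsilon)r.
\end{equation}
Then $f$ has exactly one root $\theta^\star$ in $B(\theta_0,r)$. It satisfies
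\begin{equation}\label{eq:twosided}
\frac{\eta}{1+\varepsilon}\le\norm{\theta^\star-\theta_0}_2
\le\frac{\eta}{1-\varepsilon}
\end{equation}
and
\begin{equation}\label{eq:expansion}
\norm{\theta^\star-\theta_0+A^{-1}f(\theta_0)}_2
\le\varepsilon\norm{\theta^\star-\theta_0}_2.
\end{equation}
\end{thm}

Because of \eqref{eq:expansion}, Theorem 2.2 of \citet{K18} now requires only
a choice of $r$ and $\varepsilon$.

\begin{thm}\label{thm:holder}
Suppose that $A:=\nabla f(\theta_0)$ is invertible. Let $L\ge0$,
$\alpha\in(0,1]$ and $\rho:=(3L)^{-1/\alpha}$, with $\rho=\infty$ if $L=0$.
Assume that
\[
\norm{I-A^{-1}\nabla f(\theta)}_{op}\le L\norm{\theta-\theta_0}_2^\alpha
\quad\text{for every }\theta\in B(\theta_0,\rho),
\]
and that $\eta:=\norm{A^{-1}f(\theta_0)}_2\le2\rho/3$. Then $f$ has exactly one
root $\theta^\star$ in $B(\theta_0,1.5\eta)$, and
\[
\norm{\theta^\star-\theta_0+A^{-1}f(\theta_0)}_2\le L(1.5\eta)^{1+\alpha}.
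\]
\end{thm}

\begin{rem}{The Endpoint $\varepsilon=1$}
The original statement is printed with $\varepsilon\in[0,1]$. At
$\varepsilon=1$, condition \eqref{eq:small} says that $f(\theta_0)=0$, so
$\theta^\star=\theta_0$ is a root satisfying \eqref{eq:expansion} and the lower
bound in \eqref{eq:twosided}. The upper bound reads $0/0$, and the root need
not be unique, as $f\equiv0$, $A=I$ shows. Nothing is therefore lost by
assuming $\varepsilon<1$.
\end{rem}

\begin{rem}{Sharpness}
Inequality \eqref{eq:expansion} describes exactly where the root can lie. Fix
$b$ with $\norm{b}_2\le(1-\varepsilon)r$ and any $u\ne0$ with
$\norm{u+b}_2\le\varepsilon\norm{u}_2$; then $\norm{u}_2\le r$. The affine map
defined by
\[
A^{-1}f(\theta)=b+\Bigl(I-\frac{(u+b)u^\top}{\norm{u}_2^2}\Bigr)(\theta-\theta_0)
\]
satisfies \eqref{eq:jacobian}, has $A^{-1}f(\theta_0)=b$, and vanishes at
$\theta_0+u$.
\end{rem}

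\section{Deterministic Inequality for Convex Losses}\label{sec:convex}
Let $W_1,\dots,W_n$ be arbitrary observations and let $L(\theta;w)$ be convex
and twice differentiable in $\theta\in\R^q$. Put
\[
\Zn(\theta):=\frac1n\sum_{i=1}^n\nabla L(\theta;W_i),\qquad
\Qn(\theta):=\frac1n\sum_{i=1}^n\nabla_2L(\theta;W_i),
\]
where $\nabla_2$ denotes the Hessian. Fix $\theta_0$ such that
$Q:=\Qn(\theta_0)$ is positive definite. Given a norm $\norm{\cdot}$ on $\R^q$,
define
\[
\delta:=1.5\norm{Q^{-1}\Zn(\theta_0)},\qquad
c:=\max_{1\le i\le n}\ \sup_{\norm{\theta_1-\theta_2}\le\delta}\ \sup_{e\ne0}\
\frac{e^\top\nabla_2L(\theta_1;W_i)e}{e^\top\nabla_2L(\theta_2;W_i)e},
\]
reading $0/0$ as $1$ and $a/0$ as $\infty$ for $a>0$. Theorem 3.1 of
\citet{K18} asserts, for the Euclidean norm, that if $c\le4/3$ then $\Zn$ has a
root $\hat\theta_n$ with
\begin{equation}\label{eq:convex}
\frac\delta2\le\norm{\hat\theta_n-\theta_0}\le\delta,\qquad
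\norm{\hat\theta_n-\theta_0+Q^{-1}\Zn(\theta_0)}\le(c-1)\delta.
\end{equation}
Its proof equates $\norm{I-Q^{-1}\Qn(\theta)}_{op}$ with
$\sup_{e\ne0}|e^\top\Qn(\theta)e/e^\top Qe-1|$. The second quantity is the
spectral radius of $I-Q^{-1}\Qn(\theta)$. This matrix need not be symmetric,
and its operator norm can be much larger. The assertion itself fails.

\begin{exam}[Poisson Regression]
Take $n=1$, $\theta=(u,v)^\top$, $\theta_0=0$, $\tau\in(0,1]$ and
\[
L(\theta;w)=e^{\tau v}\cosh u-u/10-\tau v.
\]
With $x_\pm=(\pm1,\tau)^\top$, the Hessian is the positive definite matrix
$\frac12\sum_\pm\exp(x_\pm^\top\theta)\,x_\pm x_\pm^\top$. Hence
$Q=\operatorname{diag}(1,\tau^2)$, while $\Zn(0)=(-0.1,0)^\top$. In the
Euclidean norm $\delta=0.15$, and $\norm{x_\pm}_2\le\sqrt2$ gives
$c\le\exp(0.15\sqrt2)<4/3$. A root of $\Zn$ must satisfy
\[
e^{\tau v}\sinh u=0.1,\qquad e^{\tau v}\cosh u=1.
\]
Subtracting the squares gives $e^{2\tau v}=0.99$, so
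$\norm{\hat\theta_n-\theta_0}_2\ge|v|\ge1/(200\tau)$. This exceeds $\delta$ at
$\tau=1/100$ and is unbounded as $\tau\to0$.

The same function is the average Poisson regression loss of twenty
observations: ten with covariate $x_+$ and total count $11$, and ten with
covariate $x_-$ and total count $9$. So the example also contradicts
Corollary 3.1 of \citet{K18}.
\end{exam}

The remedy is to measure lengths by $\norm{x}_Q:=(x^\top Qx)^{1/2}$. This
choice is standard in the analysis of self-concordant losses; see \citet{OB18}
for closely related bounds.

\begin{thm}\label{thm:convex}
Define $\delta$ and $c$ using the norm $\norm{\cdot}_Q$. If $c\le4/3$, then
$\Zn$ has a root $\hat\theta_n$ that satisfies \eqref{eq:convex} in this norm.
\end{thm}

The proof is in Appendix~\ref{app:convex}. When $Q$ is a multiple of the
identity, and in particular when $q=1$, Theorem~\ref{thm:convex} coincides with
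the original statement.

\section{Conclusions and Future Work}\label{sec:conclude}
Existence, uniqueness, the two-sided error bound and the linear expansion all
follow from one mean value inequality applied at a minimizer of the residual.
Both basic theorems of \citet{K18} are obtained with their original constants,
while the theorem on convex losses needs a change of norm. The treatment of the
Cox model in that paper makes the same passage from quadratic forms to operator
norms, and the applications to cross-validation and post-selection inference
rely on the convex theorem. We have not reworked those results, and it would be
useful to restate them in the Hessian norm.

\appendix
\section{Proofs of Results in Section~\ref{sec:basic}}\label{app:basic}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Put $g:=A^{-1}f$ and $B:=B(\theta_0,r)$. For all $x,y\in B$,
\begin{equation}\label{eq:key}
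\norm{x-g(x)-y+g(y)}_2\le\varepsilon\norm{x-y}_2.
\end{equation}
Indeed, let $v$ be the vector on the left. The mean value theorem for the real
function $z\mapsto v^\top(z-g(z))$ on the segment from $y$ to $x$ gives a point
$\xi\in B$ with
$\norm{v}_2^2=v^\top(I-\nabla g(\xi))(x-y)\le\varepsilon\norm{v}_2\norm{x-y}_2$.

Let $\theta^\star$ minimize the continuous function $\norm{g}_2$ on $B$, and
set $\theta^+:=\theta^\star-g(\theta^\star)$. At the pair
$(\theta^\star,\theta_0)$, inequality \eqref{eq:key} reads
\begin{equation}\label{eq:step}
\norm{\theta^+-\theta_0+g(\theta_0)}_2\le\varepsilon\norm{\theta^\star-\theta_0}_2.
\end{equation}
Hence $\norm{\theta^+-\theta_0}_2\le\eta+\varepsilon r\le r$, that is,
$\theta^+\in B$. Minimality and \eqref{eq:key} at the pair
$(\theta^\star,\theta^+)$ now give
\[
\norm{g(\theta^\star)}_2\le\norm{g(\theta^+)}_2
\le\varepsilon\norm{g(\theta^\star)}_2,
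\]
so $g(\theta^\star)=0$. Thus $\theta^+=\theta^\star$, and \eqref{eq:step} is
\eqref{eq:expansion}. By the triangle inequality it implies
$\bigl|\norm{\theta^\star-\theta_0}_2-\eta\bigr|
\le\varepsilon\norm{\theta^\star-\theta_0}_2$, which is \eqref{eq:twosided}.
Finally, \eqref{eq:key} at a pair of roots reads
$\norm{x-y}_2\le\varepsilon\norm{x-y}_2$, so $x=y$.
\end{proof}

\begin{rem}{Other Norms and Banach Spaces}
\citet{K18} mentions these extensions without proof. For any norm on $\R^q$,
with the induced operator norm in \eqref{eq:jacobian}, replace $v^\top$ by a
linear functional of norm one that takes the value $\norm{v}$ at $v$. This
gives \eqref{eq:key}, and the rest is unchanged. In a Banach space one must
also show that the minimum is attained, and the standard argument is as
follows. The two substitutions above show, for every $x\in B$, that
$x-g(x)\in B$ and $\norm{g(x-g(x))}\le\varepsilon\norm{g(x)}$. Hence
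$\inf_B\norm{g}=0$. Also \eqref{eq:key} gives
$(1-\varepsilon)\norm{x-y}\le\norm{g(x)}+\norm{g(y)}$, the inequality used by
\citet{P07}. A minimizing sequence is therefore Cauchy, and its limit is a
minimizer.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:holder}}
\begin{proof}
Take $r:=1.5\eta\le\rho$ and $\varepsilon:=Lr^\alpha\le1/3$. Then
\eqref{eq:jacobian} holds and $\eta=2r/3\le(1-\varepsilon)r$.
Theorem~\ref{thm:main} gives the unique root, and the right side of
\eqref{eq:expansion} is at most $\varepsilon r=L(1.5\eta)^{1+\alpha}$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:convex}}\label{app:convex}
\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
Put $\theta(z):=\theta_0+Q^{-1/2}z$ and $f(z):=Q^{-1/2}\Zn(\theta(z))$, so that
$\norm{\theta(z)-\theta_0}_Q=\norm{z}_2$ and $\norm{f(0)}_2=2\delta/3$. Let
$\norm{z}_2\le\delta$. The definition of $c$, applied to $\theta(z)$ and
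$\theta_0$ in both orders and averaged over $i$, gives
$c^{-1}Q\preceq\Qn(\theta(z))\preceq cQ$. So the symmetric matrix
$\nabla f(z)=Q^{-1/2}\Qn(\theta(z))Q^{-1/2}$ has its eigenvalues in $[1/c,c]$,
and $\norm{I-\nabla f(z)}_{op}\le c-1\le1/3$.

Theorem~\ref{thm:main}, with center $0$, $A=I$, $r=\delta$ and
$\varepsilon=c-1$, yields a root $z^\star$ of $f$ with
\[
\frac\delta2\le\frac{2\delta}{3c}\le\norm{z^\star}_2\le\delta,\qquad
\norm{z^\star+f(0)}_2\le(c-1)\delta.
\]
For $\hat\theta_n:=\theta(z^\star)$ these are the inequalities
\eqref{eq:convex} in the norm $\norm{\cdot}_Q$.
\end{proof}

\end{document}
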